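# How Large Can a Dormant Channel Get? Stability Limits of Channel Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel exploration (CHEX) prunes and regrows channels during training, and a regrown channel resumes from its most recently used weights. The convergence guarantee of CHEX contains the norm of these stored weights but does not bound it. We determine how large this norm can be. For $n$ channels and strongly convex sample losses of condition number $\kappa$, the weights stay bounded under every mask sequence, and we compute the worst case exactly. The largest possible channel exceeds the fixed-mask bound by $\big(\frac{\kappa+1}{2\sqrt\kappa}\big)^{n-1}$, up to a factor of 4. Exponential growth already occurs on one noiseless quadratic, for every $\kappa>1$. It disappears at a sharp threshold, logarithmic in $n$, for the interval between mask updates. The pruning criterion is also decisive. At 50% sparsity, the selection rules of CHEX can produce exponential growth with high probability, whereas magnitude pruning limits the growth to a factor $\sqrt e$.

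## 1. Introduction

A prune-and-regrow method must assign weights to a returning channel. In CHEX, Hou et al. [1] restore the *most recently used* (MRU) weights, which beat zero, random and averaged weights in their ablation. The stored model is then a patchwork of channels that were last trained in different sub-models.

Existing analyses leave the size of this patchwork uncontrolled. The error term in [1, Proposition 1] is proportional to the time average of $\mathbb E\|W_t\|^2$, and a similar term appears in [2]. Deng et al. [3] observe that bounds of this kind may be vacuous, and they project the iterates onto a bounded set.

We therefore ask: **if training each sub-model is stable, how large can the weights become when sub-models inherit channels from one another?** Our contributions are as follows.

- We find the exact worst-case norm under arbitrary masks. It grows exponentially in the number of channels, at a rate given by the Kantorovich constant (Theorem 1).
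- We show that a single noiseless loss attains this exponent up to an absolute factor. The factor tends to 1 both as $\kappa\to1$ and as $\kappa\to\infty$ (Theorem 2).
- We locate the critical interval between mask updates, including its leading constant (Corollary 1).
- We prove an exponential separation between the selection rules of CHEX and magnitude pruning (Theorems 3 and 4).

## 2. Methodology

We study one layer $W\in\mathbb R^{D\times n}$, whose columns are the channels. The norm is the Frobenius norm, and $W[S]$ denotes $W$ with the columns outside $S\subseteq[n]$ set to zero. Step $t$ chooses a mask $S_t$ and trains the corresponding sub-model, taking $W_{t-1}$ to $W_t$. We put $S_0=[n]$. Section 3 allows arbitrary masks, while Section 4 uses the following two stages.

### 2.1. Channel pruning stage

This stage retains $k\ge1$ channels of $W_{t-1}[S_{t-1}]$. *Leverage pruning*, used by CHEX, retains those with the largest scores $\|\Pi e_j\|^2$, where $\Pi$ projects onto the top $k$ right singular vectors. *Magnitude pruning* retains those of largest Euclidean norm, with ties broken arbitrarily.

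### 2.2. Channel regrowing stage

The mask $S_t$ consists of the retained channels and $m_t$ others, which resume from their stored values. CHEX draws these without replacement, with probabilities proportional to $\exp(o_j)$. The *orthogonality* $o_j$ is the squared distance from column $j$ to the span of the retained columns.

### 2.3. Sub-model training

A step with mask $S$ performs $\Delta$ iterations of the update in [1, Algorithm 4], each with its own sample $x$:
$$W\leftarrow W-\eta\,\nabla f(W[S];x)[S].$$

**Assumption 1.** Every $f(\cdot;x)$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$. Moreover, $\|\nabla f(0;x)\|\le\mu R$, $\|W_0\|\le R$, and $0<\eta\le2/(L+\mu)$.

Every sub-model then has its optimum in the ball of radius $R$, and under a fixed mask it never leaves that ball. Define
$$\bar L=\frac{L+\mu}2,\quad \alpha=1-\eta\mu,\quad \lambda=1-\eta\bar L,\quad \varepsilon=\frac{\alpha^\Delta-\lambda^\Delta}{1-\lambda^\Delta},\quad K=\frac1{1-\varepsilon^2}.$$
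Note that $0\le\lambda<\alpha<1$ and $\varepsilon\le\alpha^\Delta$. For $\Delta=1$, the learning rate cancels: $\varepsilon=\frac{\kappa-1}{\kappa+1}$, and $K=\frac{(\kappa+1)^2}{4\kappa}$ is the Kantorovich constant.

**Definition 1.** The function $h(y)=y^2-(\varepsilon y+1-\varepsilon)^2$ increases from $0$ to $\infty$ on $[1,\infty)$. Put $r_0=0$, and define $r_j\ge1$ by $h(r_j)=r_{j-1}^2$. Put $a_j=\varepsilon r_j+1-\varepsilon$, so that $r_j^2=a_1^2+\dots+a_j^2$.

## 3. Theoretical Justification

Assumption 1 is in force throughout. The theorems are proved in the Appendix.

**Theorem 1 (Exact radius).**

(a) *For all masks and samples, every $t$, and every $T\subseteq[n]$,*
$$\|W_t[T]\|^2\le R^2\big(r_n^2-r_{n-|T|}^2\big).$$
*In particular, $\|W_t\|\le r_nR$, and each channel has norm at most $a_nR$.*

(b) *With $s_n^2=1+K+\dots+K^{n-1}$,*
$$s_n\le r_n\le3s_n,\qquad K^{(n-1)/2}\le a_n\le4K^{(n-1)/2}.$$

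(c) *Let $\Delta=1$. There are $n$ quadratic sample losses with $D=1$ and $n$ masks with the following property. If losses and masks are drawn uniformly and independently, then $R(a_1,\dots,a_n)$ is almost surely a limit point of $W_t$. Hence (a) is optimal for every value of $|T|$.*

*Remark.* Part (a) bounds the uncontrolled term of [1] uniformly in time. The number of parameters per channel plays no role.

The growth does not depend on gradient noise. Let $\Gamma_n$ be the supremum of $\|W_t\|/R$ over all $D$, $t$ and masks, when $W_0=0$ and one loss $F$ is used at every iteration. Put
$$\gamma=\liminf_{n\to\infty}\frac{\log\Gamma_n}{n\log\sqrt K}.$$
Theorem 1 gives $\gamma\le1$.

**Theorem 2 (One noiseless loss).** *Let $\eta\le1/L$ and $n\ge3$.*

(a) *Quadratic losses with $D=1$ give $\Gamma_n\ge2^{\,n\varepsilon^2/8192-4}$, using masks of size at most $8192/\varepsilon^2$.*

(b) *Quadratic losses give $\Gamma_n\ge\frac13(K/10^6)^{(n-2)/2}$, using masks of size two.*

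(c) *For $\Delta=1$, we have $\gamma\to1$ as $\kappa\to1$.*

*Consequently, $\gamma$ is bounded below by a positive absolute constant, and $\gamma\to1$ as $K\to\infty$.*

*Remark.* Large stored weights affect the loss. Since the minimizer of $F$ has norm at most $R$, regrowing a channel of norm $AR\ge R$ produces a sub-model with excess loss at least $\frac\mu2(A-1)^2R^2$.

## 4. Ablation Analysis

We now examine, in the worst case, two design choices that [1] ablates experimentally.

**Interval between mask updates.** Longer training within a step removes the exponential growth abruptly.

**Corollary 1 (Critical interval).** *Let $\eta\le1/L$, $n\ge3$, and*
$$\Delta^*=\frac{\log n}{2\log(1/(1-\eta\mu))}.$$
*If $\Delta\ge\Delta^*$, every channel always has norm at most $7R$. If $\Delta\le(1-\theta)\Delta^*$ with $\theta>0$, then $\Gamma_n\ge2^{cn^\theta-4}$, where $c=(1-\lambda/\alpha)^2/8192$.*

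*Proof.* In the first case $\varepsilon^2\le1/n$, so $K^{n-1}\le e$ and $a_n\le4\sqrt e<7$. In the second case, apply Theorem 2(a) with $\varepsilon\ge\alpha^\Delta(1-\lambda/\alpha)$ and $\alpha^{2\Delta}\ge n^{\theta-1}$. ∎

**Choice of pruning criterion.** One might hope that the rules of CHEX exclude harmful schedules. In fact, they can reproduce any schedule.

**Theorem 3 (CHEX can follow any schedule).** *Take an $N$-step run $W_t$ from $W_0=0$, with one loss $F$ on $\mathbb R^{d\times n_0}$ and masks of size at most $s$. Suppose that*
$$k\ge3d,\qquad 2s\le m_t\le m\ \ (t\le N),\qquad n\ge k+2n_0+m.$$
*For each $\delta\in(0,1)$ there are a loss and an initialization on $\mathbb R^{(k+N)\times n}$, satisfying Assumption 1 with the same $\mu,L$ and some $R'$, for which the CHEX iterates $W'_t$ obey*
$$\|W'_t\|/R'\ge(1-\delta)\|W_t\|/R\quad\text{for all }t\le N$$
*with probability at least $1-\delta$. The new loss is quadratic if $F$ is.*

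**Theorem 4 (Magnitude pruning).** *Under magnitude pruning and any regrowing rule,*
$$\|W_t\|^2\le R^2(1+1/k)^{n-k}\quad\text{for all }t.$$
*No smaller bound depending only on $R$, $n$ and $k$ holds.*

For example, take $k=n/2$ and $0.15n\le m_t\le\lceil0.3n\rceil$, as in the first half of the default cosine schedule of [1]. Fix $\kappa$, $\Delta$ and $\eta\le1/L$, and let $n$ and the number of steps be large. Theorems 2(a), 3 and 4 give the following comparison under the same regrowing rule.

| Pruning criterion | Worst-case $\|W_t\|/R$ |
|---|---|
| Leverage score | $2^{\Theta(n)}$, reached with probability at least $0.99$ |
| Magnitude | at most $\sqrt e$ |

## 5. Related Works

**Masked training.** Mohtashami et al. [4] allow arbitrary masks, with guarantees expressed through gradient alignment along the trajectory. Demidovich et al. [5] treat masks drawn from a fixed distribution, and Deng et al. [3] treat random and rolling masks. We know of no earlier explicit, time-uniform bound on the stored weights under arbitrary masks, and of no earlier lower bound.

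**Products of projections.** The closest mathematical precedent is the boundedness of projections onto finitely many affine subspaces applied in arbitrary order [6, 7]. Bauschke and Tung [8] extend this to Hilbert space, with a constant obtained by induction on the number of subspaces. Our setting has $2^n$ masks and nonlinear maps, and our constant is exact. We use convexity to handle short steps, as in [8, Corollary 4.4].

**Switched and asynchronous iterations.** The bounds of [9] for switched affine systems assume asymptotic stability of the linear part, which fails when a channel can stay frozen. Our proof of Theorem 2(a) exploits the gap between the spectrum of a matrix and that of its entrywise absolute value, an idea familiar from chaotic relaxation [10]. Theorem 2(c) uses the smooth interpolation theorem of [11, 12].

## 6. Conclusion

MRU restoration keeps the weights bounded, but the best possible bound is exponential in the width, even for well-conditioned quadratics. Leverage pruning and orthogonality sampling do not prevent this growth. It is prevented by an interval between mask updates that is logarithmic in the width, or by retaining a constant fraction of the channels by magnitude.

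## References

[1] Z. Hou et al. CHEX: CHannel EXploration for CNN model compression. CVPR, 2022.

[2] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023.

[3] Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132.

[4] A. Mohtashami, M. Jaggi, S. Stich. Masked training of neural networks with partial gradients. arXiv:2106.08895.

[5] Y. Demidovich, G. Malinovsky, E. Shulgin, P. Richtárik. MAST: Model-agnostic sparsified training. arXiv:2311.16086.

[6] R. Aharoni, P. Duchet, B. Wajnryb. Successive projections on hyperplanes. J. Math. Anal. Appl. 103, 1984.

[7] R. Meshulam. On products of contractions. Discrete Math. 154, 1996.

[8] H. Bauschke, T. T. Tung. Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544.

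[9] M. Della Rossa, L. Egidio, R. Jungers. Stability of switched affine systems: Arbitrary and dwell-time switching. arXiv:2203.06968.

[10] D. Chazan, W. Miranker. Chaotic relaxation. Linear Algebra Appl. 2, 1969.

[11] J. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom. 8, 1973.

[12] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. 27, 2017.

## Appendix

Replacing $f(W)$ by $\Lambda^2f(W/\Lambda)$ and $W_0$ by $\Lambda W_0$ multiplies the iterates and $R$ by $\Lambda$ and preserves $\mu,L$. We therefore take $R=1$ unless stated otherwise. In the constructions, each unused coordinate $w$ contributes $\mu w^2/2$ to the loss.

### A1. One training step

**Lemma 1.** *If a step takes the active weights $V$ to $V^+$, then*
$$V^+=\lambda^\Delta V+(1-\lambda^\Delta)Z,\qquad\|Z\|\le\varepsilon\|V\|+1-\varepsilon,$$
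*with $Z$ supported on the mask. In particular, $\|V^+\|\le\max\{\|V\|,1\}$.*

*Proof.* The map $\nabla f-\bar L\,\mathrm{Id}$ is $\frac{L-\mu}2$-Lipschitz. The iterates $V_0=V,V_1,\dots,V_\Delta$ within the step therefore satisfy
$$\|V_{i+1}-\lambda V_i\|\le(\alpha-\lambda)\|V_i\|+1-\alpha.$$
This gives $\|V_i\|-1\le\alpha^i(\|V\|-1)$, and hence
$$\begin{aligned}\|V^+-\lambda^\Delta V\|&\le\sum_{i<\Delta}\lambda^{\Delta-1-i}\big[(\alpha-\lambda)\alpha^i(\|V\|-1)+1-\lambda\big]\\&=(\alpha^\Delta-\lambda^\Delta)(\|V\|-1)+1-\lambda^\Delta.\end{aligned}$$
Divide by $1-\lambda^\Delta$. ∎

### A2. Proof of Theorem 1

**Part (a).** Let $\mathcal P$ be the set of $W$ satisfying all the stated inequalities. It is convex and compact. It contains $W_0$, since $r_n^2-r_{n-1}^2=a_n^2\ge1$.

Let $W\in\mathcal P$, let $S$ be a mask, and take $Z$ from Lemma 1. The next iterate is a convex combination of $W$ and $W'=W[S^c]+Z$, so it suffices to prove $W'\in\mathcal P$.

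The constraint for $T$ is unaffected if $T\cap S=\emptyset$. Otherwise, define $y\ge0$ by $y^2=r_n^2-\|W[T\setminus S]\|^2$. The constraint for $T\setminus S$ gives $y\ge r_{n-|T|+1}\ge1$, and the constraint for $[n]$ gives $\|W[S]\|\le y$. Thus
$$\|W'[T]\|^2\le r_n^2-y^2+(\varepsilon y+1-\varepsilon)^2=r_n^2-h(y)\le r_n^2-r_{n-|T|}^2.$$

**Part (b).** Solving the recursion gives
$$r_j=\frac\varepsilon{1+\varepsilon}+\sqrt{Kr_{j-1}^2+\frac1{(1+\varepsilon)^2}}.$$
Hence $\sqrt{1+Kr_{j-1}^2}\le r_j\le\varepsilon+\sqrt{1+Kr_{j-1}^2}$. With $q=\sqrt K$, induction yields $s_n\le r_n\le s_n+\varepsilon\sum_{i<n}q^i$. Moreover,
$$\frac{(\sum_{i<n}q^i)^2}{s_n^2}=\frac{(q^n-1)(q+1)}{(q^n+1)(q-1)}\le\frac{(1+1/q)^2}{\varepsilon^2}\le\frac4{\varepsilon^2},$$
so $r_n\le3s_n$.

Finally, $\varepsilon^2s_n^2=K^{n-1}-(1-\varepsilon^2)$. This gives $a_n\le3K^{(n-1)/2}+1$. Since $s_n\ge1$, it also gives $a_n^2\ge\varepsilon^2s_n^2+1-\varepsilon^2=K^{n-1}$.

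**Part (c).** Let $\Delta=1$. A *word* is a finite sequence of mask–sample pairs. Let $V$ be supported on $S\subseteq Q$. We call $(S,V)$ *reachable within $Q$* if, for every $\tau>0$, some word with masks in $Q$ takes every point of $\mathcal P$ to a point $W$ with $\|W[S]-V\|\le\tau$. The pair $(\emptyset,0)$ is reachable within $\emptyset$.

**Lemma 2.** *Let $(S,V)$ be reachable within $Q$, and let $Y$ be supported on a set $S'$ disjoint from $Q$.*

(i) *If $\nabla f(V+Y;x)[S']=0$ for some sample $x$, then $(S',Y)$ is reachable within $Q\cup S'$.*

(ii) *If $(S',Y)$ is reachable within $Q'$, then $(S\cup S',V+Y)$ is reachable within $Q\cup Q'$.*

*Proof.* (i) The map $Y'\mapsto Y'-\eta\nabla f(V+Y';x)[S']$ is an $\alpha$-contraction fixing $Y$. Run a word that sets $V$ to accuracy $\tau'$, which leaves $S'$ untouched, and then the pair $(S\cup S',x)$. This takes the error $z=\|W[S']-Y\|$ to at most $\alpha z+\eta L\tau'$. Take $\tau'$ small and repeat. The number of repetitions needed is uniform because $\mathcal P$ is bounded and invariant.

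(ii) Set $Y$ first and $V$ second. ∎

Put $V_j=(a_1,\dots,a_j,0,\dots,0)$, so that $\|V_j\|=r_j$. Choose a symmetric orthogonal matrix $E_j$ with $E_jV_j=r_je_j$, and define
$$f_j(W)=\tfrac{\bar L}2\langle W,(I-\varepsilon E_j)W\rangle-\mu\langle e_j,W\rangle.$$
Since $\bar L(1-\varepsilon)=\mu$ and $\bar L(1+\varepsilon)=L$, Assumption 1 holds. Also,
$$\nabla f_j(V_j)=\bar L\big(V_j-(\varepsilon r_j+1-\varepsilon)e_j\big)=\bar LV_{j-1},$$
whose $j$th coordinate vanishes.

By Lemma 2 and induction, $([j],V_j)$ is reachable within $[j]$, using only the masks $[1],\dots,[j]$. Under uniform independent draws from $[1],\dots,[n]$ and $f_1,\dots,f_n$, every word almost surely occurs infinitely often. Thus $V_n$ is a limit point. ∎

### A3. Proof of Theorem 2

The loss $\frac\mu2\|W-e_1\|^2$ shows that $\Gamma_n\ge1$. Put $J=\lceil1/(\eta\mu\Delta)\rceil$, so that $\alpha^{J\Delta}\le1/2$.

#### A3.1. Part (a)

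Define $b$ by $\eta b=\min\{\alpha-\lambda,\ 1-\alpha,\ \alpha/(2\Delta)\}$, and put $\nu=\alpha-\eta b\ge0$. Then $b\le\min\{(L-\mu)/2,\mu\}$. We claim that
$$\Delta\nu^{\Delta-1}\eta b\ge\tfrac\varepsilon4(1-\nu^\Delta).\tag{1}$$
By Bernoulli's inequality, the left side is at least $\Delta\alpha^{\Delta-1}\eta b/2$. There are three cases.

- If $\eta b=\alpha-\lambda$, this is at least $(\alpha^\Delta-\lambda^\Delta)/2$, and $\nu=\lambda$.
- If $\eta b=1-\alpha$, use $1-\nu^\Delta\le2\Delta\eta b$ and $\varepsilon\le\alpha^{\Delta-1}$.
- If $\eta b=\alpha/(2\Delta)$, this equals $\alpha^\Delta/4\ge\varepsilon/4$.

Each case gives (1).

Choose a power of two $p\in[4096/\varepsilon^2,8192/\varepsilon^2)$. We may assume $n\ge p$, since otherwise the claimed bound is below 1. Form $d=\lfloor n/p\rfloor$ levels of $p$ scalar channels. Let $U$ be the Sylvester Hadamard matrix of order $p$. Each of its rows has at least $p/2$ entries equal to $+1$.

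Let $A$ map level $\ell$ to level $\ell+1$ by the orthogonal matrix $U/\sqrt p$, and map the last level to zero. Let $g$ equal $1/\sqrt p$ on level 1 and zero elsewhere. Define
$$F(W)=\tfrac12\big\langle W,\big((\mu+b)I-\tfrac b2(A+A^\top)\big)W\big\rangle-\mu\langle g,W\rangle.$$
Its Hessian has spectrum in $[\mu,\mu+2b]\subseteq[\mu,L]$.

We use two kinds of masks. One is the whole of level 1. The others are *stars*, each consisting of a channel $i$ of level $\ell+1$ and the channels $j$ of level $\ell$ with $U_{ij}=+1$. On these masks the iteration matrix is entrywise nonnegative, with diagonal $\nu$ and star entries $\eta b/(2\sqrt p)$. All weights therefore stay nonnegative.

We construct a schedule on levels $1,\dots,\ell$ that, from any nonnegative state, makes every entry of level $\ell$ at least $x_\ell=2^{\ell-3}/\sqrt p$. For $\ell=1$, running $J$ steps on level 1 gives entries at least $\frac12\cdot\frac\mu{(\mu+b)\sqrt p}\ge x_1$.

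For the induction, fix a channel of level $\ell+1$ with value $y$. Run the schedule for level $\ell$, then one step on that channel's star. By (1),
$$y^+\ge\nu^\Delta y+\Delta\nu^{\Delta-1}\frac{\eta b}{2\sqrt p}\cdot\frac p2\,x_\ell\ge\nu^\Delta y+(1-\nu^\Delta)\,4x_\ell.$$
After $J$ repetitions, $y\ge2x_\ell$. Treat the $p$ channels in turn. Those already treated remain frozen.

The last level reaches norm at least $2^{d-3}$, which proves (a). The schedule has at most $(2pJ)^d$ steps, so the norm reached is at least a fixed power of the running time, up to a constant. ∎

#### A3.2. Part (b)

We may assume $K\ge80$. Put $\tau=\eta\mu$ and $\sigma=\sqrt{K/5}\ge4$. Since $(1-x^\Delta)/(1-x)$ is nondecreasing and $\alpha^\Delta\le1/(1+\tau\Delta)$,
$$K\le\frac1{1-\varepsilon}=\frac{1-\lambda^\Delta}{1-\alpha^\Delta}\le\min\Big\{\frac{\kappa+1}2,\ 1+\frac1{\tau\Delta}\Big\}.$$
Consequently,
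$$2\sigma^2+4\le\frac{K-1}2\le\min\Big\{\kappa,\frac1{2\tau\Delta}\Big\},\qquad\tau\Delta\le\frac1{72}.\tag{2}$$

Channel $j<n$ has coordinates $u_j,v_j$, and channel $n$ has coordinates $z_1,\dots,z_{n-2}$. Define
$$\frac F\mu=\tfrac12\|W\|^2-u_1+\tfrac12\sum_{j\le n-1}(u_j-v_j)^2+\tfrac12\sum_{j\le n-2}\big(\sigma(z_j-v_j)-u_{j+1}\big)^2.$$
Within each sum, the terms involve disjoint variables. The Hessian therefore has spectrum in $[\mu,(2\sigma^2+4)\mu]\subseteq[\mu,L]$.

We use only the masks $\{j,n\}$. One iteration on such a mask is
$$\begin{aligned}
u_j^+&=(1-3\tau)u_j+\tau(v_j+\sigma z_{j-1}),\\
v_j^+&=(1-(2+\sigma^2)\tau)v_j+\tau(u_j+\sigma^2z_j),\\
z_j^+&=(1-(1+\sigma^2)\tau)z_j+\tau\sigma^2v_j,\\
z_{j-1}^+&=(1-(1+\sigma^2)\tau)z_{j-1}+\tau\sigma u_j.
\end{aligned}$$
Every other $z_i$ is multiplied by $1-(1+\sigma^2)\tau$. At the two ends, nonexistent variables are dropped, and
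$$u_1^+=(1-2\tau)u_1+\tau(v_1+1),\qquad v_{n-1}^+=(1-2\tau)v_{n-1}+\tau u_{n-1}.$$
All weights again stay nonnegative.

We show that the masks $\{i,n\}$ with $i\le j$ can force $u_j\ge X_j=\frac13(\sigma/400)^{j-1}$ from any nonnegative state. For $j=1$, running $J$ steps gives $u_1\ge(1-e^{-2})/2\ge1/3$. Suppose the claim holds for some $j\le n-2$.

*Transfer to channel $n$.* Force $u_j\ge X_j$, then run mask $\{j,n\}$ for $I$ iterations, where $I$ is the largest multiple of $\Delta$ with $\tau I\le1/6$. The sum $s=v_j+z_j$ obeys $s^+\ge(1-3\tau)s+\tau u_j$, and $u_j^+\ge(1-3\tau)u_j$. After $i\le I$ iterations,
$$s\ge i\tau(1-3\tau)^{i-1}X_j\ge i\tau X_j/2.$$
Thus $s\ge X_j/24$ once $i\tau\ge1/12$. By (2), at least $1/(18\tau)$ iterations then remain. Since $z_j^+=(1-(1+2\sigma^2)\tau)z_j+\tau\sigma^2s$, we finish with
$$z_j\ge\tfrac{16}{33}\big(1-e^{-33/18}\big)X_j/24\ge X_j/60.$$

*Transfer to channel $j+1$.* Run one step with mask $\{j+1,n\}$. By (2), $z_j\ge X_j/120$ throughout this step. Each iteration therefore gives
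$$u_{j+1}^+\ge(1-3\tau)u_{j+1}+\tau\sigma X_j/120.$$

Perform the two transfers $J$ times. Channel $j+1$ is frozen during each transfer of the first kind, so in the end
$$u_{j+1}\ge(1-e^{-3})\sigma X_j/360\ge X_{j+1}.$$
Finally, $X_{n-1}\ge\frac13(K/10^6)^{(n-2)/2}$. ∎

#### A3.3. Part (c)

We use the following special case of the interpolation theorem of [11, 12]. Suppose finitely many point–gradient pairs in Euclidean space satisfy
$$2|\langle G+G',P-P'\rangle|\le\|P-P'\|^2-\|G-G'\|^2\tag{3}$$
for every two pairs $(P,G),(P',G')$. Then some function $\psi$ with 1-Lipschitz gradient has $\psi(P)=0$ and $\nabla\psi(P)=G$ for all of them.

Fix $\delta\in(0,1/2)$. Define $q>1$ by $1-q^{-2}=(1-\delta)^2\varepsilon^2$, and put $B=\lceil\varepsilon^{-3}\rceil$. For $\kappa$ close enough to 1,
$$q^{-2B}\le\delta,\qquad2Be^{-1/(2\varepsilon)}<1,\qquad4\varepsilon+\sqrt\varepsilon\le\delta.$$

For $n>3B$, take scalar *main* channels $1,\dots,n-2B$ and *seed* channels $j^\pm$ for $j\le B$. Put $G_j=(q^j/\varepsilon)e_j$. We prescribe the pair $(0,0)$ and the following pairs of index $j$:

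- For $j\le B$, the pairs $(Y_j^\pm,\pm G_j)$, where $Y_j^\pm=\pm q^je_j+(2q^j/\varepsilon)e_{j^\pm}$.
- For $j>B$, the pairs $(\pm X_j,\pm G_j)$, where $X_j=q^je_j+\sum_{i=j-B}^{j-1}\sigma_{ji}q^ie_i$ and $\sigma_{ji}\in\{\pm1\}$.

Summing the geometric series shows that each pair $(P,G)$ satisfies $\|G\|^2\le(1-\delta)\|P\|^2$. In particular, each main entry of $P$ has absolute value at most $\varepsilon\|P\|$.

Choose the signs for successive $j$ so that $|\langle X_i,X_j\rangle|\le\sqrt\varepsilon\|X_i\|\|X_j\|$ for all $B<i<j$. This is possible because at most $B$ earlier vectors overlap $X_j$. For random signs, Hoeffding's inequality bounds each failure probability by $2e^{-1/(2\varepsilon)}$. The same inner product bound holds between $Y_j^\pm$ and any point of another index, since they share at most the main coordinate $j$.

We now check (3). For the two pairs of one index, the left side is zero and the right side is nonnegative. In all other cases $G\perp G'$. With $\Sigma=\|P\|^2+\|P'\|^2$, the left side is then at most $2\varepsilon(\|P\|+\|P'\|)^2\le4\varepsilon\Sigma$, while the right side is at least $(\delta-\sqrt\varepsilon)\Sigma$. So $\psi$ exists.

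Define
$$F(W)=\bar L\big(\tfrac12\|W\|^2-\varepsilon\psi(W)-\langle g,W\rangle\big),\qquad g=\sum_{j\le B}\frac{2q^j}\varepsilon(e_{j^+}+e_{j^-}).$$
Assumption 1 holds with $R=\|g\|/(1-\varepsilon)$, which does not depend on $n$. By construction, $\nabla F(Y_j^\pm)$ vanishes on $\{j,j^\pm\}$, and $\partial_jF(\pm X_j)=0$.

Let $Q_j$ contain the main and seed channels of index at most $j$. We claim that both pairs $(\{j\},\pm q^je_j)$ are reachable within $Q_j$. For $j\le B$, apply Lemma 2(i) to $Y_j^\pm$ with $Q=\emptyset$. For $j>B$, induction and Lemma 2(ii) make $\pm(X_j-q^je_j)$ reachable on its support within $Q_{j-1}$. Lemma 2(i) then proves the claim.

Hence $\Gamma_n\ge q^{n-2B}/R$, and
$$\gamma\ge\frac{\log(1-(1-\delta)^2\varepsilon^2)}{\log(1-\varepsilon^2)}\longrightarrow(1-\delta)^2\quad(\kappa\to1).$$
Since $\delta$ was arbitrary, (c) follows.

For the last assertion of the theorem, part (b) gives $\gamma\ge1-\log(10^6)/\log K$. Part (a) and $\log K\le K\varepsilon^2$ give $\gamma\ge(\log2)/(4096K)$. Use the first bound for $K\ge10^{12}$ and the second otherwise. ∎

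### A4. Proof of Theorem 3

Divide the $n$ channels into a *core* of size $k$, two *copies* of each original channel, and at least $m$ *fillers*. At step $t$ we intend to retain the core and to regrow both copies of $S_t$, together with $m_t-2|S_t|$ prescribed fillers. We call these $m_t$ channels *due* at step $t$.

Each column consists of a *body* in $\mathbb R^k$ and a *tag* in $\mathbb R^N$. The bodies will control pruning, and the tags will control regrowing.

**Bodies.** Define an isometry $U:\mathbb R^d\to\mathbb R^k$ by $Ue_i=(e_{3i-2}+e_{3i-1}+e_{3i})/\sqrt3$. Core channel $i$ starts with body $\zeta e_i$ and zero tag, where $\zeta>0$. All other bodies start at zero. If $Y,Y'$ are the body matrices of the two copies, the loss contains $F(U^\top Y)+F(U^\top Y')$.

**Tags.** Choose distinct $h_1,\dots,h_N\in[\mu,\bar L]$. Each non-core tag $y$ contributes $\frac12\sum_lh_l(y_l-\xi)^2$ to the loss. The matrix $A=\mathrm{diag}((1-\eta h_l)^\Delta)$ has distinct diagonal entries.

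Let $d_j(i)$ be the step at which channel $j$ is due for the $(i+1)$st time, or $N+1$ if there is no such step. Since a Vandermonde matrix with distinct nodes is invertible, there is $c_j\in\mathbb R^N$ with
$$\langle\mathbf1,A^ic_j\rangle=-d_j(i)\qquad(0\le i<N).$$
Initialize the tag at $\xi(\mathbf1+\rho c_j)$. After $i<N$ active steps it equals $\xi(\mathbf1+\rho A^ic_j)$, with squared norm
$$\xi^2\big(N-2\rho\,d_j(i)+O(\rho^2)\big).$$
Fix $\rho>0$ small enough. Along the intended run, the due channels then have strictly longer tags than all other non-core channels at each step, for every $\xi>0$.

**Remaining components.** These are the core columns, the filler bodies, and the components of the copies' bodies orthogonal to the range of $U$. Add $\mu/2$ times their squared distance from their initial values, so that they never move.

The total loss is a sum over orthogonal subspaces, and is thus $\mu$-strongly convex and $L$-smooth. For small $\zeta$ and $\xi$, Assumption 1 holds with $R'=\sqrt2R/(1-\delta)$. Along the intended run, both copies have body matrix $UW_t$. Hence $\|W_t'\|\ge\sqrt2\|W_t\|$, which is the required inequality. It remains to show that CHEX follows this run.

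**Pruning.** Fix $\zeta$ and first put $\xi=0$. Each matrix presented for pruning contains the core and has rank exactly $k$, so $\Pi$ projects onto its row space.

For $y\perp\operatorname{range}U$, the row space contains the vector equal to $y$ on the core and zero elsewhere. Core channel $i$ therefore has score at least $\|(I-UU^\top)e_i\|^2\ge2/3$. Two copies $j,j'$ of a channel are equal columns, so $e_j-e_{j'}$ lies in the kernel and their scores are at most $1/2$. Fillers have score zero.

There are finitely many such matrices, and each has a gap after its $k$th singular value. By continuity, the core still has the $k$ highest scores for sufficiently small $\xi>0$. Fix such a $\xi$.

**Regrowing.** The core spans exactly the body space, so $o_j$ is the squared tag norm. The due channels therefore lead all other candidates by some $\omega>0$, uniformly over the $N$ steps.

Rescale the instance by $\Lambda$. This preserves the leverage scores and the ratios $\|W'_t\|/R'$, and multiplies each $o_j$ by $\Lambda^2$. There are at most $Nm$ draws, so the probability of ever drawing a channel that is not due is at most $Nmn\,e^{-\Lambda^2\omega}$. This is below $\delta$ for large $\Lambda$. ∎

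### A5. Proof of Theorem 4

**Upper bound.** Put $\theta=k/(k+1)$ and $M=\theta^{-(n-k)}$. Let $A_t$ be the $k$ channels retained from $W_t[S_t]$. We prove by induction that
$$\|W_t\|^2\le M,\qquad\|W_t[T]\|^2\le M(1-\theta^{|T|})\quad\text{for all }T\subseteq A_t^c.\tag{4}$$

We use one observation. If $T\subseteq S_t\setminus A_t$ has $i$ elements, then none of them is larger than any of the $k$ retained channels. By Bernoulli's inequality,
$$\|W_t[T]\|^2\le\frac i{k+i}\|W_t[S_t]\|^2\le(1-\theta^i)\|W_t[S_t]\|^2.\tag{5}$$
Since $S_0=[n]$, this proves (4) at $t=0$.

Assume (4) at time $t$, and write $S=S_{t+1}\supseteq A_t$. For any $T\subseteq[n]$, define $y\ge0$ by $y^2=M-\|W_t[T\setminus S]\|^2$. By (4),
$$y^2\ge M\theta^{|T\setminus S|}\ge1,\qquad\|W_t[S]\|\le y.$$
Lemma 1 gives $\|W_{t+1}[S]\|\le y$. Taking $T=[n]$ proves the first inequality of (4) at time $t+1$. For $T\subseteq A_{t+1}^c$, applying (5) to $T\cap S$ gives
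$$M-\|W_{t+1}[T]\|^2\ge y^2\theta^{|T\cap S|}\ge M\theta^{|T|},$$
which is the second.

**Optimality.** Take $D=\Delta=1$ and $\eta=1/\bar L$. The sample loss $\frac{\bar L}2\langle W,(I-\varepsilon E)W\rangle-\mu\langle g,W\rangle$ sends the active weights $V$ to $(\varepsilon EV+(1-\varepsilon)g)[S]$. Given a unit vector $g$ supported on $S$, choose $E$ symmetric and orthogonal with $EV=\|V\|g$. One step then sends $V$ to $(\varepsilon\|V\|+1-\varepsilon)g$.

Fix a core $C$ of $k$ channels and number the others $1,\dots,n-k$. Put $c=\varepsilon^2/(k+1)$ and $M_j=(1-c)^{-j}$. We claim that masks between $C$ and $C\cup[j]$ can make $\|W[C\cup[j]]\|^2$ exceed any given number below $M_j$, from any state. For $j=0$, repeat the mask $C$.

For $j\ge1$, first reach $M_{j-1}-\tau$ on $C\cup[j-1]$, with $\tau>0$ small. Then use the mask $C\cup[j]$ with $g$ uniform on $C\cup\{j\}$. The value $w$ of channel $j$ satisfies
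$$(w^+)^2\ge c\,(M_{j-1}-\tau+w^2).$$
Repeating this makes $w^2$ exceed any number below $c(M_{j-1}-\tau)/(1-c)$. Refilling $C\cup[j-1]$ once more proves the claim.

After every step, the core consists of $k$ largest active channels, so this run obeys magnitude pruning. As $\kappa\to\infty$, we have $M_{n-k}\to(1+1/k)^{n-k}$. ∎

### A6. Non-convex losses

The upper bounds extend to dissipative losses. Suppose only that $\|W_0\|\le R$, $\mu\le L$, $\eta\le\mu/(2L^2)$, and
$$\langle\nabla f(W;x),W\rangle\ge\mu(\|W\|^2-R^2),\qquad\|\nabla f(W;x)\|\le L(\|W\|+R).$$
Expanding the square shows that one iteration takes $\|V\|^2$ to at most $\alpha\|V\|^2+3(1-\alpha)R^2$. With $\beta=\alpha^\Delta$, one step therefore satisfies
$$\|V^+\|^2\le\beta\|V\|^2+3(1-\beta)R^2.$$

The upper bound of Theorem 4 now holds with $3R^2$ in place of $R^2$, by the same proof. For arbitrary masks, normalize $3R^2=1$ and repeat the proof of Theorem 1(a) with $Z=V^+$ and $h(y)=(1-\beta)(y^2-1)$. This gives
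$$\|W_t\|^2\le3R^2\sum_{j<n}(1-\beta)^{-j}.$$

### A7. Limitation

Our results are worst-case statements for one layer trained by plain SGD, with dormant weights frozen. They do not imply that the experiments of [1] were unstable. Lemma 1 gives $\|W_t\|^2\le(t+1)R^2$, so exponential size requires exponentially many steps. Theorem 3 also uses a designed initialization and a channel dimension that grows with the length of the run.

The radius in Theorem 1 is proved exact for $\Delta=1$ with varying sample losses. For a single loss at intermediate $\kappa$, and for general $\Delta$, we determine the exponent only up to an absolute factor.
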